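# Universal Weak Supervision Without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision builds training labels by weighting noisy sources according to accuracies learned without ground truth. Shin et al. extended it to labels in any metric space, but the guarantees for their label model need triplets of sources known to be conditionally independent. We show that the geometry of the label space can replace this assumption. We let every pair of sources be correlated, with unknown strength and sign, and we let the label prior be arbitrary and unknown. When the model uses geodesic distance, three sources identify all its parameters on every complete Riemannian manifold. Under bounded geometry and in fixed dimension, a closed-form estimator learns them with polynomial time and sample size. When the model uses squared distance, five sources identify all parameters if and only if the manifold is not Euclidean space. Twenty-six sources suffice on every connected graph, while no number of sources suffices on all finite metric spaces.

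## 1 Introduction

Weak supervision (WS) replaces hand labels with the votes of cheap labeling functions (LFs). A label model estimates the reliability of each LF from unlabeled data and combines the votes into pseudolabels (Ratner et al., 2016; Fu et al., 2020). Shin et al. (2022) gave one label model for all metric label spaces, including rankings, graphs and manifolds. It has an accuracy potential for each source and a correlation potential for each dependent pair.

Learning this model is difficult because two sources may agree either by being accurate or by sharing their errors. Existing estimators resolve the ambiguity by assuming that each source belongs to a known conditionally independent triplet (Shin et al., 2022; Vishwakarma et al., 2022). They also restrict the prior, the geometry, or both. Such triplets may not exist. For example, language model judges make strongly correlated errors, even across model families (Kohli, 2026).

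We show that independence is unnecessary. A correlation potential depends directly on the distance between two votes, so it passes the singularities of that distance into the observed density. Dependence through the latent label is averaged and is more regular. When the potential has no singularities, curvature separates the two effects.

The following results hold for every prior and every correlation graph, with neither known to the learner.

- **Geodesic distance:** three sources identify all parameters on every complete Riemannian manifold. Two sources do not suffice.
- **Efficient learning:** a closed-form algorithm learns all correlations among $m$ sources from $O(\log m)$ examples, and all accuracies from polynomially many.
- **Squared distance:** five sources identify all parameters on every complete manifold except Euclidean space, where identification always fails. Three suffice in hyperbolic space.
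- **Discrete labels:** 26 sources suffice on every connected graph, whatever its size. No such constant exists for general finite metrics.

## 2 Problem Formulation and Label Model

**Problem Formulation:** Let $(\mathcal Y,d)$ be a separable metric space with at least two points and a σ-finite base measure of full support. A *manifold* is always smooth, complete, connected and Riemannian, without boundary, of dimension $D\ge1$, and carries its volume measure. A *graph* is countable and connected, with the shortest-hop metric and counting measure.

Each of $n$ independent examples has a latent label $y$ drawn from an unknown prior $\pi$. We observe only the votes $\lambda^1,\dots,\lambda^m\in\mathcal Y$.

**Modeling the sources.** We use the model of Shin et al. (2022) with all correlation potentials present:

$$
p_\theta(\lambda^1,\dots,\lambda^m\mid y)=\frac1{Z_\theta(y)}\exp\Big(-\sum_a\theta_a f(\lambda^a,y)-\sum_{a<b}\theta_{ab}f(\lambda^a,\lambda^b)\Big). \tag{1}
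$$

The potential is $f=d$ or, on manifolds, $f=d^2/2$. We call $\theta$ *admissible* if all accuracies $\theta_a$ are positive and $Z_\theta(y)<\infty$ for all $y$. The correlations $\theta_{ab}=\theta_{ba}$ may have either sign.

**Identifiability.** Write $P_{\theta,\pi}$ for the law of the votes. A function of $\theta$ is *identifiable* if it takes the same value at admissible $\theta$ and $\theta'$ whenever $P_{\theta,\pi}=P_{\theta',\pi'}$ for some priors $\pi,\pi'$. No exceptional parameters or priors are excluded.

| Label space | Potential | Sources | Identifiable |
|---|---|---|---|
| Metric space without isolated points | $d$ | 3 | all $\theta_{ab}$ and $\theta_a/\theta_b$ |
| Manifold | $d$ | 3 | $\theta$ |
| Manifold other than $\mathbb R^D$ | $d^2/2$ | 5 | $\theta$ |
| $\mathbb R^D$ | $d^2/2$ | 3 | all $\theta_a/\theta_b$, but not $\theta$ |
| Graph | $d$ | 26 | $\theta$ |

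*Table 1: Sufficient numbers of sources when the prior and the correlations are unknown.*

## 3 Label Model Learning with Correlated Sources

We describe the estimator for a manifold with $f=d$. For $r$ below the injectivity radius, let $K_r(x,\cdot)$ be the density of $\exp_x(V)$, where $V$ is uniform in the ball of radius $r$ in $T_x\mathcal Y$. On spheres and hyperbolic spaces, $K_r$ is an explicit function of distance. We write $\hat{\mathbb E}$ for the average over examples.

**Algorithm 1: Correlated Triplets**

*Input:* the votes and a bandwidth $r$. Set $s=\sqrt{mr}$.

1. **Estimate correlations.** For each pair $a<b$, put $\hat T_{ab}(r)=\hat{\mathbb E}K_r(\lambda^a,\lambda^b)$ and
$$\hat\theta_{ab}=\frac{D+1}{Dr}\log\frac{\hat T_{ab}(r)}{\hat T_{ab}(2r)}.$$
2. **Cancel correlations.** For each pair and each example, draw an anchor $o\sim K_s(\lambda^a,\cdot)$ and compute
$$\hat L=\hat\theta_{ab}\,d(\lambda^a,\lambda^b)+\sum_{i\in\{a,b\}}\sum_{c\ne a,b}\hat\theta_{ic}\big(d(\lambda^i,\lambda^c)-d(o,\lambda^c)\big).$$
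3. **Estimate products.** For each pair, put
$$\hat e_{ab}=\hat e_{ba}=\frac{(D+2)^2}{s^4\,\hat T_{ab}(r)}\,\hat{\mathbb E}\Big[K_s(o,\lambda^b)\,\langle\log_o\lambda^a,\log_o\lambda^b\rangle\, e^{\hat L}\Big].$$
4. **Estimate accuracies.** For each $a$, pick any two other sources $b,c$ and put $\hat\theta_a=\sqrt{|\hat e_{ab}\hat e_{ac}/\hat e_{bc}|}$.

**Learning the Label Model.** After correction for volume, the histogram of $d(\lambda^a,\lambda^b)$ has logarithmic slope $-\theta_{ab}$ at zero. The label and the other sources affect only higher-order terms. Step 1 measures this slope.

Once the correlations are canceled, Step 3 measures the inner product of the gradients of $\theta_a d(\cdot,y)$ and $\theta_b d(\cdot,y)$. Since $|\nabla d(\cdot,y)|=1$, this equals $\theta_a\theta_b$ wherever $y$ lies, so no prior is needed. Step 4 is the triplet formula of Fu et al. (2020) and Shin et al. (2022). Here it applies to any triplet and returns the canonical parameters directly.

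**Performing Inference.** The estimates are used in the weighted rule of Shin et al. (2022),

$$\hat y=\arg\min_{z\in\mathcal Y}\sum_a\hat\theta_a f(\lambda^a,z). \tag{2}$$

This rule depends only on the ratios of the accuracies. Its oracle version is therefore identifiable in every row of Table 1.

## 4 Theoretical Analysis: Identifiability & Estimation Error

We state the results by type of label space. The proofs are in Appendix C.

**Distance Potential Case.**

**Theorem 4.1.** *Let $f=d$ and $m\ge3$. If $\mathcal Y$ has no isolated points, then all correlations $\theta_{ab}$ and all ratios $\theta_a/\theta_b$ are identifiable. If $\mathcal Y$ is a manifold, then $\theta$ is identifiable.*

The next theorem makes this quantitative. Its geometric assumptions hold, after rescaling, on every compact manifold and every homogeneous manifold.

**Theorem 4.2.** *Let $f=d$ and $m\ge3$. Let $\mathcal Y$ be a manifold with sectional curvature in $[-1,1]$ and injectivity radius at least $1$. Suppose that for every $a$,*
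$$0<\alpha\le\theta_a\le\beta,\qquad \sum_{b\ne a}|\theta_{ab}|\le\beta,\qquad \mathbb E\,d(\lambda^a,y)\le\beta.$$
*There are $c,C>0$, depending only on $D,\alpha,\beta$, such that the following holds. If $r\le c$ and $n\ge Cr^{-(D+4)}\log(m/\delta)$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_{a<b}|\hat\theta_{ab}-\theta_{ab}|\le Cr\qquad\text{and, if } mr\le c,\qquad \max_a|\hat\theta_a-\theta_a|\le C\sqrt{mr}.$$
*It uses $O(m^3n)$ arithmetic operations and evaluations of $d,\exp,\log$ and $K$.*

Thus $O((m/\varepsilon^2)^{D+4}\log(m/\delta))$ examples give every parameter to within $\varepsilon$. The constant $\beta$ is arbitrary, so the correlations may be much stronger than the accuracies. They may also be nonzero for every pair.

**Squared Potential Case.** The squared distance is smooth near the diagonal, so the slope used above vanishes. Identifiability now depends on the manifold, and we determine exactly when it holds. A *Hadamard manifold* is a simply connected manifold of nonpositive curvature, such as hyperbolic space.

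**Theorem 4.3.** *Let $\mathcal Y$ be a manifold and $f=d^2/2$. Suppose that $m\ge5$, or that $\mathcal Y$ is Hadamard and $m\ge3$. Then all ratios $\theta_a/\theta_b$ are identifiable, and*
$$\theta\text{ is identifiable}\iff\mathcal Y\text{ is not isometric to }\mathbb R^D.$$
*In $\mathbb R^D$, every pair $(\theta,\pi)$ shares its law with pairs $(\theta',\pi')$ for a continuum of values of $\theta'$.*

The Gaussian model is therefore the only one in this family that confounds accuracy with correlation. Curvature in an arbitrarily small region removes the ambiguity, and so does the topology of a flat torus. Replacing the label space by a Euclidean embedding with Gaussian noise gives up this information.

**Graph Case.** Many discrete metrics are graph metrics, including Hamming, Kendall tau, Cayley and edit distance.

**Theorem 4.4.** *Let $\mathcal Y$ be a graph and $f=d$. Then $\theta$ is identifiable if $m\ge26$. If the graph is bipartite, $m\ge10$ suffices.*

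For example, ten correlated sources suffice for rankings of any length under the Kendall tau distance, with any distribution of true rankings.

**Consistency & Limits.** The identifiability results also yield consistent estimators outside the setting of Theorem 4.2.

**Corollary 4.5.** *Let $\mathcal Y$ be a finite graph, a compact manifold or a homogeneous manifold, and suppose one of the theorems above makes $\theta$ identifiable. Let $\theta$ lie in a known compact subset $\mathcal K$ of the interior of the admissible set. Choose $\hat\theta\in\mathcal K$ and $\hat\pi$ to minimize, within $1/n$, the bounded-Lipschitz distance from $P_{\hat\theta,\hat\pi}$ to the empirical law. Then $\hat\theta\to\theta$ almost surely.*

Finally, three sources are necessary in Theorem 4.1, and some hypothesis on the label space is necessary.

**Proposition 4.6.** *(i) On a round sphere with $m=2$, the ratio $\theta_1/\theta_2$ is not identifiable for either potential. (ii) For every $m$ there is a finite metric space on which $\theta$ is not identifiable for $f=d$, even among conditionally independent models.*

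## 5 Conclusion

On manifolds and graphs, the universal label model can be identified without independent sources, a known prior or an embedding. Gaussian noise in Euclidean space is the single exception, and even there the weighted inference rule is determined.

These results assume that (1) is correctly specified. The sample bound in Theorem 4.2 is exponential in the dimension. For squared distances and graphs we prove consistency but no rate, and we do not claim that the constants 5, 10 and 26 are optimal.

---

Appendix A lists the notation, Appendix B discusses related work, and Appendix C contains the proofs.

## A Glossary

| Symbol | Definition |
|---|---|
| $\Theta$, $\theta(S)$ | $\sum_a\theta_a$ and $\sum_{a\in S}\theta_a$ |
| $d_y$, $f_y$ | the functions $d(\cdot,y)$ and $f(\cdot,y)$ |
| $w$ | the measure $\pi(dy)/Z_\theta(y)$ |
| $P$, $F$ | the observed density and its latent factor, defined in (3) |
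| $\nabla_a$ | the gradient in the vote of source $a$ |
| $\theta',w',F',\dots$ | the same objects for a second model |

## B Related Work

**Weak Supervision over Metric Spaces.** Shin et al. (2022) introduced (1). Their discrete guarantee assumes an isometric embedding and a known prior on two labels. For other embeddings they bound the inconsistency caused by distortion. Vishwakarma et al. (2022) obtained nearly consistent estimators on finite metric spaces through pseudo-Euclidean embeddings and tensor decomposition. They also obtained consistent estimators on manifolds of constant curvature. Both works use known conditionally independent triplets. Where those are available, their rates can be faster than ours.

**Dependent Sources.** Bach et al. (2017) and Varma et al. (2019) learn dependency graphs for binary labels under sparsity and further conditions. Chen et al. (2021) quantify the bias caused by unmodeled dependencies. Balasubramanian et al. (2026) separate Ising aggregators from independent ones and fit them by EM. Sood and Shah (2026) learn two-component mixtures with shared interactions when the label sequence lies in a small known class, which excludes i.i.d. labels. In all of these works the latent label is binary.

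**Related Ideas.** The Euclidean ambiguity in Theorem 4.3 is the classical one of normal errors-in-variables models (Reiersøl, 1950). Our contribution is that it occurs on no other manifold. Feragen et al. (2015) prove a different rigidity statement, that geodesic Gaussian kernels are positive definite at all bandwidths only on flat spaces. Reading an interaction from the slope of a pair density at zero is analogous to the cusp condition of Kato (1957). The elimination in Appendix C.5 is a standard device for latent class models; see Xu (2017). Proposition 4.6(ii) uses the standard construction of limited independence from polynomials.

## C Proof of Theorems

We use textbook facts about cut loci and comparison geometry, for which see Petersen (2016). In each identifiability proof, $(\theta,\pi)$ and $(\theta',\pi')$ are two models with the same law.

### C.1 Preliminaries

The observed density is

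$$
P(\mathbf x)=e^{-\sum_{a<b}\theta_{ab}f(x_a,x_b)}F(\mathbf x),\qquad F(\mathbf x)=\int e^{-\sum_a\theta_af_y(x_a)}\,w(dy). \tag{3}
$$

**Lemma C.1.** *$F$ is finite, positive and continuous. If $f=d^2/2$, then for every $k$ and every bounded set $B$, the function*
$$y\mapsto\sup_{\mathbf x\in B^m}\prod_a(1+d(x_a,y))^k e^{-\theta_af_y(x_a)}$$
*is $w$-integrable.*

*Proof.* Since $P$ is a density, $F$ is finite almost everywhere. For $f=d$, the claim follows from $F(\mathbf x)\le F(\mathbf z)\exp\sum_a\theta_a d(x_a,z_a)$.

For $f=d^2/2$, fix $o\in\mathcal Y$. We claim that, uniformly in $y$,
$$\sup_{x\in B(o,1)}(1+d(x,y))^ke^{-\theta_af_y(x)}\le C\int_{B(o,4)}e^{-\theta_af_y(z)}\,dz.$$
This is clear if $\ell=d(o,y)<3$. Otherwise the left side is at most $(2+\ell)^ke^{-\theta_a(\ell-1)^2/2}\le Ce^{-\theta_a(\ell-2)^2/2}$. Consider the unit ball centered three units from $o$ along a minimizing geodesic to $y$. It lies in $B(o,4)$, its points are within $\ell-2$ of $y$, and its volume is bounded below by compactness. This proves the claim.

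Now cover $B$ by finitely many unit balls, multiply the bounds over $a$, and use the local integrability of $F$. Continuity follows by dominated convergence. ∎

Equality of laws therefore gives $P=P'$ everywhere. Lemma C.1 also justifies taking difference quotients under the integral.

On a manifold, call $x$ *regular* if, for $(\pi+\pi')$-almost every $y$, the point $x$ is neither $y$ nor a cut point of $y$. Cut loci have volume zero, so almost every $x$ is regular by Fubini's theorem. At a regular $x$, the function $d_y$ is smooth with $|\nabla d_y(x)|=1$ for almost every $y$.

### C.2 Distance Potential Case: Theorem 4.1

Fix $x\ne z$. Put $\varepsilon=d(x,z)$ and $\xi(y)=d(x,y)-d(z,y)$, so that $|\xi|\le\varepsilon$. Write $P(S)$ and $F(S)$ for the values in (3) when the sources in $S$ vote $z$ and the others vote $x$. Let $\mathbb E_x$ denote expectation under the probability measure proportional to $e^{-\Theta d(x,y)}w(dy)$. Then

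$$
P(S)=F(S)\exp\Big(-\varepsilon\sum_{a\in S,\,b\notin S}\theta_{ab}\Big),\qquad F(S)=F(\emptyset)\,\mathbb E_xe^{\theta(S)\xi}. \tag{4}
$$

*Correlations.* The function $\Lambda(t)=\log\mathbb E_xe^{t\xi}$ has $\Lambda(0)=0$, and its second derivative lies in $[0,\varepsilon^2]$. Hence
$$\log\frac{P(\{a,b\})P(\emptyset)}{P(\{a\})P(\{b\})}=2\theta_{ab}\varepsilon+\Lambda(\theta_a+\theta_b)-\Lambda(\theta_a)-\Lambda(\theta_b)=2\theta_{ab}\varepsilon+O(\varepsilon^2).$$
Letting $z\to x$ gives $\theta_{ab}=\theta'_{ab}$. Consequently $F=F'$.

*Ratios.* The two models now agree on
$$Q_{ab}=\frac{F(\{a,b\})-F(\{a\})-F(\{b\})+F(\emptyset)}{F(\emptyset)}=\mathbb E_x\big[(e^{\theta_a\xi}-1)(e^{\theta_b\xi}-1)\big]=\theta_a\theta_b\,\mathbb E_x[\xi^2]\,(1+O(\varepsilon)).$$
Take $x$ in the support of $\pi$. Then $\xi<0$ near $x$, so $Q_{ab}>0$. For a third source $c$, we get $Q_{ac}/Q_{bc}\to\theta_a/\theta_b$ as $z\to x$. The same limit equals $\theta'_a/\theta'_b$.

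*Scale.* On a manifold, take $x$ regular and $z=\exp_x(\varepsilon u)$ for a unit vector $u$. By dominated convergence, $Q_{ab}/\varepsilon^2\to\theta_a\theta_b\,\mathbb E_x\langle\nabla d_y(x),u\rangle^2$. Summing over an orthonormal basis gives $\theta_a\theta_b=\theta'_a\theta'_b$. Together with the ratios, this gives $\theta=\theta'$. ∎

### C.3 Estimation Error: Theorem 4.2

All constants depend only on $D,\alpha,\beta$, and all bandwidths are at most $1/2$. The Jacobian of the exponential map is symmetric in its two endpoints (Besse, 1978, Chapter 6). At this scale it is bounded above and below by Rauch comparison. Thus $K_r$ is symmetric and $K_r\le Cr^{-D}$.

Fix $a<b$ and condition on $\omega=(y,(\lambda^c)_{c\ne a,b})$. For $i\in\{a,b\}$ put
$$u_i(x)=\exp\Big(-\theta_id(x,y)-\sum_{c\ne a,b}\theta_{ic}\,d(x,\lambda^c)\Big).$$
The function $\log u_i$ is $2\beta$-Lipschitz. The conditional density of $(\lambda^a,\lambda^b)$ at $(x,z)$ is $e^{-\theta_{ab}d(x,z)}u_a(x)u_b(z)/N_\omega$, where $N_\omega$ normalizes it. Define
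$$\rho=u_au_b/N_\omega,\qquad A_\omega=\int\rho,\qquad A=\mathbb EA_\omega.$$

The conditional density lies between $\rho(x)e^{-3\beta d(x,z)}$ and $\rho(x)e^{3\beta d(x,z)}$. Integrating the lower bound over $d(x,z)\le1$ gives $A_\omega\le C$. Markov's inequality, the upper bound and volume comparison give $1/2\le\Pr(d(\lambda^a,\lambda^b)\le4\beta)\le CA$. Hence $c\le A\le C$.

**Correlations.** The kernel $k=K_re^{-\theta_{ab}d}$ is symmetric. Its integral in either variable is the constant
$$k_0=\mathbb Ee^{-\theta_{ab}|V|}=1-\tfrac D{D+1}\theta_{ab}r+O(r^2).$$
By symmetry,
$$\iint k(x,z)\,u_a(x)u_b(z)=k_0\int u_au_b-\frac12\iint k(x,z)\,\big(u_a(x)-u_a(z)\big)\big(u_b(x)-u_b(z)\big).$$
The Lipschitz bounds make the last term $O(r^2)\int u_au_b$. Dividing by $N_\omega$ and averaging over $\omega$ gives

$$\mathbb EK_r(\lambda^a,\lambda^b)=A\big(1-\tfrac D{D+1}\theta_{ab}r+O(r^2)\big). \tag{5}$$

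The summands of $\hat T_{ab}(r)$ lie in $[0,Cr^{-D}]$ and have bounded mean. By Bernstein's inequality, $\hat T_{ab}(r)$ and $\hat T_{ab}(2r)$ are within $r^2$ of their means, except with probability $4e^{-cnr^{D+4}}$. Then (5) gives $|\hat\theta_{ab}-\theta_{ab}|\le Cr$.

**Bias of the product estimate.** Let $L$ be $\hat L$ with the true correlations substituted, and put
$$U=(D+2)^2s^{-4}K_s(o,\lambda^b)\,\langle\log_o\lambda^a,\log_o\lambda^b\rangle\,e^L.$$
The conditional density times $e^L$ equals
$$\rho(o)\,e^{-\theta_a(d_y(x)-d_y(o))}\,e^{-\theta_b(d_y(z)-d_y(o))}.$$
Using the symmetry of $K_s$ for the anchor, we obtain
$$\mathbb E[U\mid\omega]=\int\rho(o)\,\langle G_a(o),G_b(o)\rangle\,do,\qquad G_i(o)=\frac{D+2}{s^2}\,\mathbb E_V\big[Ve^{-\theta_i\Delta}\big].$$
Here $V$ is uniform in the ball of radius $s$ in $T_o\mathcal Y$, and $\Delta=d_y(\exp_oV)-d_y(o)$.

For almost every $o$, write $\Delta=\langle\nabla d_y(o),V\rangle+R$, where $|R|\le2s$. Since $\mathbb EV=0$ and $\mathbb EVV^\top=s^2I/(D+2)$, we have $G_i=-\theta_i\nabla d_y(o)+O(s+\mathbb E_V|R|/s)$. Therefore

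$$\langle G_a,G_b\rangle=\theta_a\theta_b+O\big(s+\mathbb E_V|R|/s\big). \tag{6}$$

The remainder $R$ can be of order $s$ near the cut locus, so we bound it on average, using $|R|=2R_+-R$. For the signed part, symmetry of $K_s$ gives
$$\int\rho\,\mathbb E_VR=\int\rho\,\mathbb E_V\Delta=-\frac12\iint K_s(o,z)\big(\rho(z)-\rho(o)\big)\big(d_y(z)-d_y(o)\big)=O(s^2A_\omega).$$

For the positive part, first let $D\ge2$ and put $\ell=d_y(o)$. Toponogov's hinge comparison with curvature $-1$ gives
$$\cosh(\ell+\Delta)\le\cosh\ell\cosh|V|+\sinh\ell\,\sinh|V|\,\langle\nabla d_y(o),V/|V|\rangle.$$
By convexity, the left side is at least $\cosh\ell+\Delta\sinh\ell$. It follows that $R_+\le Cs^2\coth\ell$. On $B(y,1)$, the function $\rho$ varies by a bounded factor and $1/d_y$ has bounded integral. Hence $\int\rho\,\mathbb E_VR_+\le Cs^2A_\omega$. If $D=1$, the same bound follows from $R_+\le2s\,\mathbf 1\{\ell<s\}$.

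Integrating (6) now gives $\mathbb EU=A(\theta_a\theta_b+O(s))$.

**Sampling and plug-in error.** Whenever $K_s(o,\lambda^b)\neq0$, we have $|L|\le Cs$. So $|U|\le Cs^{-2}K_s(o,\lambda^b)$. Also $\mathbb EK_s(o,\lambda^b)\le CA\le C$, by the upper bound on the conditional density. Thus $|U|\le Cs^{-D-2}$ and $\mathbb EU^2\le Cs^{-D-4}$.

Bernstein's inequality gives $|\hat{\mathbb E}U-\mathbb EU|\le s$ and $\hat{\mathbb E}K_s(o,\lambda^b)\le C$, except with probability $4e^{-cns^{D+6}}$. Since $s\ge\sqrt r$, we have $s^{D+6}\ge r^{D+4}$. A union bound over pairs makes all these events hold with probability at least $1-\delta$.

On that event, $|\hat L-L|\le Cmrs=Cs^3$ for every contributing example. Replacing $L$ by $\hat L$ therefore changes $\hat{\mathbb E}U$ by at most $Cs$. We conclude that $\hat e_{ab}=\theta_a\theta_b+O(s)$. Since all accuracies lie in $[\alpha,\beta]$, Step 4 gives $\hat\theta_a=\theta_a+O(s)$. The running time is dominated by Step 2. ∎

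### C.4 Squared Potential Case: Theorem 4.3

We first record three properties of manifolds without cut points. On such a manifold, $f$ is smooth and every geodesic is minimizing for all time. Hadamard manifolds are examples.

**Lemma C.2.** *If $\mathcal Y$ has no cut points, then $w$ is finite, $F(x,\dots,x)$ is not constant, and $\|\nabla^2f_y(x)\|\le C(1+d(x,y))$ for $x$ in any fixed compact set.*

*Proof.* Croke (1980, Proposition 14) shows that a ball of radius $r$ has volume at least $c_Dr^D$ whenever $r$ is at most half the injectivity radius of the manifold. Here the injectivity radius is infinite. Integrating over $B(y,1)^m$ gives $\inf_yZ_\theta(y)>0$, so $w$ is finite. The positive function $F(x,\dots,x)$ then tends to zero at infinity, so it is not constant.

For $d(x,y)\le2$, the Hessian bound follows from compactness. Otherwise, let $z^-$ and $z^+$ be the points at distance one from $x$ on the geodesic through $y$ and $x$, toward and away from $y$. Then
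$$d(y,z^+)-d_{z^+}\le d_y\le d(y,z^-)+d_{z^-},$$
with equality at $x$. So $\nabla^2d_y(x)$ lies between two Hessians that are bounded by compactness. ∎

Put $\eta_{ab}=\theta'_{ab}-\theta_{ab}$. Equality of the two laws reads

$$F(\mathbf x)=F'(\mathbf x)\exp\Big(-\sum_{a<b}\eta_{ab}f(x_a,x_b)\Big). \tag{7}$$

**An identity valid for every prior.** Fix the votes $x_c=z_c$ for $c\ge4$. Put $t=\theta_1+\theta_2+\theta_3$ and $v=\nabla f_y(x)$. Let $M_1,M_2,M_3$ be the integrals of $v$, $2f_y(x)$ and $2f_y(x)v$, respectively, against the measure
$$\exp\Big(-tf_y(x)-\sum_{c\ge4}\theta_cf_y(z_c)\Big)w(dy).$$
The function $M_2$ is defined and continuous for all $x$. At a regular $x$ we have $|v|^2=2f_y(x)$. So at $x_1=x_2=x_3=x$, for distinct $a,b\le3$,

$$\nabla_aF=-\theta_aM_1,\qquad(\nabla_a\cdot\nabla_b)F=\theta_a\theta_bM_2,\qquad(\nabla_1\cdot\nabla_2)\nabla_3F=-\theta_1\theta_2\theta_3M_3. \tag{8}$$

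These derivatives are limits of mixed difference quotients, and they exist by Lemma C.1. Differentiating $M_2$ at a regular $x$, with the $z_c$ fixed, gives

$$\nabla M_2=2M_1-tM_3. \tag{9}$$

**Step 1: if $\eta=0$, then $\theta=\theta'$.** Here $F=F'$, and $M_2>0$ at regular points. By (8), $\theta_a\theta_bM_2=\theta'_a\theta'_bM_2'$ for all three pairs in the triplet. Any three sources can form the triplet, so $\theta'_a=\kappa\theta_a$ for a common $\kappa>0$.

Now (8) gives $M_j=\kappa^jM_j'$ at regular points. For $j=2$ this extends to all $x$ by continuity. Applying (9) to both models,
$$2M_1-tM_3=\kappa^2(2M_1'-\kappa tM_3')=2\kappa M_1-tM_3.$$
Suppose $\kappa\ne1$. Then $M_1=0$ for every regular $x$ and all $z_c$. If $m\ge4$, differentiating in $z_4$ at $z_4=x$ and taking the trace gives $M_2=0$, a contradiction. If $m=3$ and $\mathcal Y$ is Hadamard, then $M_1=0$ makes $F(x,x,x)$ constant, contradicting Lemma C.2. Hence $\kappa=1$.

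In Steps 2–5 we assume $\eta\ne0$. We show that the ratios still agree and that $\mathcal Y$ is Euclidean.

**Step 2: there are no cut points.** Choose $a,b$ with $\eta_{ab}\ne0$ and fix the other votes. By Lemma C.1 and the product form of its integrand, $F$ is locally Lipschitz and satisfies
$$|F(x,z)-F(\tilde x,z)-F(x,\tilde z)+F(\tilde x,\tilde z)|\le C\,d(x,\tilde x)\,d(z,\tilde z)$$
on compact sets. Since $F$ is positive and locally Lipschitz, $\log F$ satisfies such a bound too. The same holds for $\log F'$. By (7), it holds for $f$.

Fix $x$. Let $\Omega\subset T_x\mathcal Y$ be the open set of vectors $u$ whose geodesic remains minimizing beyond $\exp_xu$. For $u\in\Omega$ we have $\nabla f_{\exp_xu}(x)=-u$. Letting $\tilde x\to x$ in the bound for $f$ gives
$$|u-\tilde u|\le C\,d(\exp_xu,\exp_x\tilde u)$$
on bounded subsets of $\Omega$. By continuity, $\exp_x$ is injective and has nonsingular differential on $\overline\Omega$. A cut point of $x$ is either conjugate to $x$ along a minimizing geodesic or joined to $x$ by two minimizing geodesics. Both are now excluded.

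**Step 3: the accuracies are proportional.** By (7), $F_0(x)=F(x,\dots,x)$ is the same in both models. By Lemma C.2, there is a point where $\nabla F_0\ne0$. On the diagonal, the exponential factor in (7) equals one and has zero gradient. Hence
$$\frac{\theta_a}{\Theta}\nabla F_0=\nabla_aF=\nabla_aF'=\frac{\theta'_a}{\Theta'}\nabla F_0.$$
So $\theta'_a=\kappa\theta_a$ for a common $\kappa>0$.

**Step 4: the form of $\eta$.** Take a unit-speed geodesic $\gamma$ and numbers $\tau_a$ with $\sum_a\theta_a\tau_a=0$. Put $x_a=\gamma(R\tau_a)$. For any $y$, the intervals with centers $R\tau_a$ and radii $d(x_a,y)$ intersect pairwise, by the triangle inequality. They therefore share a point $p$, and
$$\sum_a\theta_ad(x_a,y)^2\ge\sum_a\theta_a(R\tau_a-p)^2\ge R^2\sum_a\theta_a\tau_a^2.$$
On a bounded set of positive $w$-measure, we also have $d(x_a,y)\le R|\tau_a|+C$. Since $w$ is finite, as $R\to\infty$,

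$$\log F(\mathbf x)=-\tfrac12R^2\sum_a\theta_a\tau_a^2+O(R). \tag{10}$$

The same holds for $F'$ with $\kappa\theta_a$ in place of $\theta_a$. Put $\sigma=(1-\kappa)/\Theta$. Then (7) gives
$$\sum_{a<b}\eta_{ab}(\tau_a-\tau_b)^2=(1-\kappa)\sum_a\theta_a\tau_a^2=\sigma\sum_{a<b}\theta_a\theta_b(\tau_a-\tau_b)^2.$$
The outer expressions are invariant under a common shift of the $\tau_a$, so they agree for all $\tau$. Hence $\eta_{ab}=\sigma\theta_a\theta_b$, and $\sigma\ne0$.

**Step 5: the manifold is Euclidean.** Suppose first that $m\ge5$. Fix $z_c$ for $c\ge4$ and put
$$g_y=\kappa f_y+\sigma\sum_{c\ge4}\theta_cf_{z_c}.$$
As a function of the first three votes, (7) becomes
$$F=\exp\Big(-\sigma\sum_{a<b\le3}\theta_a\theta_bf(x_a,x_b)\Big)\int e^{-\sum_{a\le3}\theta_ag_y(x_a)}\,\tilde w(dy),$$
where $\tilde w$ is a positive multiple of $e^{-\sum_{c\ge4}\theta'_cf_y(z_c)}w'(dy)$.

Write $[\psi]=\int\psi\,e^{-tg_y(x)}\tilde w(dy)$. On the diagonal, the exponential prefactor equals one. Its first derivatives and its derivative $\nabla_1\nabla_2\nabla_3$ vanish there, and its derivative $\nabla_a\nabla_b$ equals $\sigma\theta_a\theta_bI$. So (8) gives
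$$M_1=[\nabla g_y],\qquad M_2=\big[\,|\nabla g_y|^2+\sigma D\,\big],\qquad M_3=\big[\,(|\nabla g_y|^2+\sigma(D+2))\nabla g_y\,\big].$$
Lemmas C.1 and C.2 justify all differentiations in this step. Substituting into (9), we obtain

$$\big[\,\big(\nabla^2g_y-(1-\sigma t)I\big)\nabla g_y\,\big]=0. \tag{11}$$

Let $H_y=\nabla^2f_y(x)$. Since $1-\sigma t=\kappa+\sigma\sum_{c\ge4}\theta_c$, the symmetric matrix in (11) equals
$$\kappa(H_y-I)+\sigma\sum_{c\ge4}\theta_c(H_{z_c}-I).$$
Now take any unit-speed geodesic $\gamma$, and set $x=\gamma(0)$, $u=\dot\gamma(0)$ and $z_c=\gamma(\tau_c)$. Then $H_{z_c}u=u$ and $\nabla f_{z_c}(x)=-\tau_cu$. Differentiating $|\nabla f_y|^2=2f_y$ also gives $H_y\nabla f_y=\nabla f_y$.

Put $B_y=\langle H_yu,u\rangle-1$. The inner product of (11) with $u$ reduces to
$$-\kappa\sigma\Big(\sum_{c\ge4}\theta_c\tau_c\Big)[B_y]=0.$$
Write $\phi_y=f_y\circ\gamma$ and drop the positive factors that do not depend on $y$. We get

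$$\int B_y\exp\Big(-\kappa t\,\phi_y(0)-\sum_{c\ge4}\theta'_c\,\phi_y(\tau_c)\Big)w'(dy)=0 \tag{12}$$

whenever $\sum_{c\ge4}\theta_c\tau_c\ne0$, and then for all $\tau$ by continuity.

Let $\mu(dy)=e^{-\Theta'f_y(x)}w'(dy)$. Evaluate (12), its derivative $\partial_{\tau_4}\partial_{\tau_5}$, and its derivative $\partial^2_{\tau_4}$ at $\tau=0$. This gives
$$\int B_y\,d\mu=0,\qquad\int B_y\,\dot\phi_y(0)^2\,d\mu=0,\qquad\int B_y\big(\theta_4'\,\dot\phi_y(0)^2-\ddot\phi_y(0)\big)\,d\mu=0.$$
Since $\ddot\phi_y(0)=B_y+1$, these imply $\int B_y^2\,d\mu=0$. By continuity, $B_y=0$ on the support of $\pi'$.

Fix $y$ in that support. As $\gamma$ was arbitrary, $\nabla^2f_y=I$ on all of $\mathcal Y$. A Jacobi field $J$ along a unit-speed geodesic from $y$, with $J(0)=0$, then satisfies $r\dot J(r)=\nabla^2f_y\,J(r)=J(r)$. So $J(r)/r$ is parallel. Hence the diffeomorphism $\exp_y:T_y\mathcal Y\to\mathcal Y$ is an isometry.

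Suppose instead that $\mathcal Y$ is Hadamard and $m\ge3$. Take $u_a\in T_o\mathcal Y$ with $\sum_a\theta_au_a=0$, and put $x_a=\exp_o(Ru_a)$. Comparison gives $d(x_a,y)\ge|Ru_a-\log_oy|$, so (10) holds with $|u_a|^2$ in place of $\tau_a^2$. By (7) and Step 4,
$$\sum_{a<b}\theta_a\theta_b\Big(\frac{d(x_a,x_b)^2}{R^2}-|u_a-u_b|^2\Big)\to0\qquad(R\to\infty).$$
The distance $d(x_a,x_b)$ is convex in $R$, vanishes at zero and has initial slope $|u_a-u_b|$. Each summand is therefore nonnegative and nondecreasing, so it is identically zero. Since $m\ge3$, the vectors $u_1,u_2$ are arbitrary. Hence $\exp_o$ is an isometry.

Steps 1–5 show that the ratios are always identifiable, and that $\theta$ is identifiable unless $\mathcal Y$ is Euclidean.

**Step 6: Euclidean space is an exception.** In $\mathbb R^D$, put $\bar\lambda=\sum_a\theta_a\lambda^a/\Theta$. The exponent in (1) equals
$$-\frac\Theta2|\bar\lambda-y|^2-\frac12\sum_{a<b}\Big(\theta_{ab}+\frac{\theta_a\theta_b}\Theta\Big)|\lambda^a-\lambda^b|^2.$$
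Thus $\bar\lambda$ has law $\pi*\mathcal N(0,I/\Theta)$ and is independent of the differences $\lambda^a-\lambda^b$. For any $\kappa>1$, set
$$\theta'_a=\kappa\theta_a,\qquad\theta'_{ab}=\theta_{ab}-(\kappa-1)\frac{\theta_a\theta_b}\Theta,\qquad\pi'=\pi*\mathcal N\Big(0,\frac{1-1/\kappa}{\Theta}I\Big).$$
This model is admissible. It has the same $\bar\lambda$, the same law for $\bar\lambda$, and the same law for the differences. ∎

### C.5 Graph Case: Theorem 4.4

Choose $x$ with $\pi(x)>0$ and a neighbor $z$ of $x$. In (4) we now have $\varepsilon=1$ and $\xi\in\{-1,0,1\}$, whatever the size of the graph. Hence
$$F(S)=\sum_{j=-1}^1c_je^{j\theta(S)},\qquad c_j\ge0,$$
and $c_{-1}>0$ because $\xi(x)=-1$. The function $F'$ has the same form, with nonnegative coefficients that are not all zero.

For a vector $\ell\in\mathbb R^m$ and a source $c$, consider the operation $G(S)\mapsto G(S\cup\{c\})-e^{\ell_c}G(S)$ on sets not containing $c$. It multiplies any term $e^{k(S)}$ by $e^{k_c}-e^{\ell_c}$. We say that it *eliminates $e^{\ell(S)}$ at $c$*.

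*Correlations.* Put $X=e^{\theta(S)}$ and write $F(S)=X^{j_0}R(X)$, where $R$ is a polynomial of degree at most two with $R(0)>0$. Fix $a,b$ and define
$$N_1(X)=R(X)R(e^{\theta_a+\theta_b}X),\qquad N_2(X)=R(e^{\theta_a}X)R(e^{\theta_b}X).$$
For $S$ avoiding $a$ and $b$, (4) gives
$$\frac{P(S\cup\{a,b\})\,P(S)}{P(S\cup\{a\})\,P(S\cup\{b\})}=e^{2\theta_{ab}}\frac{N_1(X)}{N_2(X)}.$$
Equating this for the two models, we obtain
$$e^{2\theta_{ab}}N_1(X)N_2'(X')-e^{2\theta'_{ab}}N_1'(X')N_2(X)=0$$
for all such $S$.

The left side is a linear combination of the 25 functions $e^{i\theta(S)+j\theta'(S)}$ with $0\le i,j\le4$. The coefficient for $i=j=0$ is $(e^{2\theta_{ab}}-e^{2\theta'_{ab}})R(0)^2R'(0)^2$. Eliminate the other 24 functions at 24 distinct sources outside $\{a,b\}$. Each elimination multiplies the constant term by $1-e^{i\theta_c+j\theta'_c}\ne0$. Hence $\theta_{ab}=\theta'_{ab}$.

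In a bipartite graph, $\xi\in\{-1,1\}$. Then only even $i,j$ occur, and eight eliminations suffice.

*Accuracies.* We now have $F=F'$. Fix $a$. Eliminate $1$, $e^{\theta(S)}$ and $e^{\theta'(S)}$ at three other sources, and eliminate $e^{-\theta'(S)}$ at $a$. What remains of $F-F'$ is a nonzero multiple of $c_{-1}(e^{-\theta_a}-e^{-\theta'_a})$. Hence $\theta_a=\theta'_a$. ∎

### C.6 Consistency and Limits

**Proof of Corollary 4.5.** The function $Z_\theta(y)$ is continuous on $\mathcal K\times\mathcal Y$. This is immediate for compact $\mathcal Y$. For homogeneous $\mathcal Y$, it does not depend on $y$, and it is finite and convex near $\mathcal K$. By Scheffé's lemma, $(\theta,y)\mapsto p_\theta(\cdot\mid y)$ is continuous in total variation. By compactness or homogeneity, the laws of $d(\lambda^1,y)$ are uniformly tight.

Almost surely, the empirical law converges weakly to $P_{\theta,\pi}$, and hence so does $P_{\hat\theta,\hat\pi}$. The fitted laws of $\lambda^1$ are then tight, so the priors $\hat\pi$ are tight. Every limit point $(\theta',\pi')$ satisfies $P_{\theta',\pi'}=P_{\theta,\pi}$ by continuity. Identifiability gives $\theta'=\theta$. ∎

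**Proof of Proposition 4.6.** (i) Take the uniform prior. Any two points of the sphere are exchanged by an isometry, so $F(x_1,x_2)=F(x_2,x_1)$. Exchanging $\theta_1$ and $\theta_2$ therefore leaves the law unchanged.

(ii) Take a prime $q\ge60m$. Let $\mathcal A$ be the set of polynomials over $\mathbb F_q$ of degree less than $6m$, and let $\mathcal B$ be the set of monic polynomials of degree $6m$. Give $\mathcal Y=\mathcal A\cup\mathcal B$ the counting measure. Put $h=5$ on $\mathcal A$ and $h=6$ on $\mathcal B$, and define
$$k(x,y)=\frac12+\frac{|\{t\in\mathbb F_q:x(t)=y(t)\}|}{2q},\qquad d(x,y)=-h(x)h(y)\log k(x,y).$$
For $x\ne y$ we have $0.5\le k(x,y)\le0.55$. All nonzero distances thus lie in $[14,25]$, so $d$ is a metric.

Set all correlations to zero. In the first model, let $\theta_a=1/5$ and let $\pi$ be proportional to $Z_\theta$ on $\mathcal A$. In the second, let $\theta'_a=1/6$ and let $\pi'$ be proportional to $Z_{\theta'}$ on $\mathcal B$. The two densities at $\mathbf x$ are proportional to the averages of
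$$\prod_a k(x_a,y)^{h(x_a)}$$
over $y\in\mathcal A$ and over $y\in\mathcal B$, respectively.

This product expands into terms that each depend on at most $6m$ values of $y$. By polynomial interpolation, any $6m$ values are independent and uniform, whether $y$ is uniform on $\mathcal A$ or on $\mathcal B$. The two averages agree, so the two laws are equal. ∎
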